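\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\Inp}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\free}{\mathsf{free}}
\newcommand{\share}{\mathsf{share}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\REFILL}{\textup{\texttt{REFILL}}}
\newcommand{\PAY}{\textup{\texttt{PAY}}}
\newcommand{\MAP}{\textup{\texttt{MAP}}}
\newcommand{\SPLIT}{\textup{\texttt{SPLIT}}}
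\newcommand{\CHECK}{\textup{\texttt{CHECK}}}

\title{Conditionalization Can Require Uncomputable Ranks,\\ Even for Finite-State Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spohn's conditionalization revises a ranking function by shifting the models of the input against its countermodels. We ask when an agent with finitely many epistemic states, who obeys the Darwiche-Pearl postulates, has the same beliefs after every sequence of consistent inputs as an agent who conditionalizes with suitably chosen strengths. For every finite signature with at least three variables, this problem is $\Sigma^1_1$-complete, both for integer and for real ranks. Over these signatures, no computably enumerable set of first- or second-order postulates characterizes such agents, and some finite agent is representable by conditionalization, but not with computable or even hyperarithmetical ranks. For real ranks the bound of three variables is sharp: with at most two, the problem is decidable and computable ranks suffice.
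\end{abstract}

\section{Introduction}

Iterated belief revision has a qualitative and a quantitative theory. The postulates of \citet{DP97} say that a revision preserves the \emph{order} among the models of the input and among its countermodels. The conditionalization of \citet{Spohn88} preserves the \emph{differences of ranks} within these two sets. It leaves one number open in each step, the strength with which the input is accepted.

\citet{SB22} use this freedom to simulate Turing machines. Their operator has ranking functions as its states and is built to satisfy four quantitative postulates, (Q1)--(Q4), which make every revision a conditionalization. It has infinitely many states, and the machine is written into its choice of strengths.

This paper asks the converse question. Suppose that we are given an agent with finitely many states, as a table without any ranks. Does some operator satisfying (Q1)--(Q4) produce the same beliefs, and how much does that operator have to compute? We show that, over every signature with at least three variables, the existence of such an operator is $\Sigma^1_1$-complete, and so lies outside the arithmetical hierarchy (Theorem~\ref{thm:main}). This remains true if the strengths may depend on the whole history, and if the ranks may be real. There is a finite table for which a suitable operator exists, but no computable one does, and for which the largest integer rank needed within $t$ revisions is not bounded even by the busy beaver function (Corollary~\ref{cor:ranks}). With at most two variables, the problem for real ranks is decidable (Theorem~\ref{thm:two}).

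The closest earlier work concerns the relation between ranks and orders. \citet{SB22} and \citet{SKP22} represent epistemic states by ranking functions, under assumptions on the set of states. In those representation results the ranks serve as names of states, and a revision need not preserve their differences. \citet{KHHB24} study how the empty layers of a ranking function matter under revision. \citet{HS08} measure ranks by iterated contractions and derive an axiomatization of iterated contraction. We take from them the idea that successive changes can compare rank differences. In their setting the initial ranks determine all later ones, whereas here each revision introduces a new unknown. For certain classes of one-step revision operators, \citet{BN06} and \citet{TY14} exclude finite characterizations of particular syntactic forms. For conditionalization over at least three variables, Corollary~\ref{cor:postulates} also excludes infinite computable schemes and Archimedean axioms.

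\section{Formal Background}

We fix a finite non-empty propositional signature $\Sigma$ and write $\Omega$ for its $2^{|\Sigma|}$ worlds. We consider only consistent inputs and identify them with their sets of models. Thus $\Inp$, the set of \emph{inputs}, consists of the non-empty subsets of $\Omega$. The set of finite sequences of inputs is $\Inp^*$, and $\varepsilon$ is the empty sequence. For a total preorder $\preceq$ on $\Omega$, its strict part is $\prec$, and $\min(A,\preceq)$ is the set of least elements of $A$.

A \emph{ranking function} is a function $\kappa:\Omega\to\R$ with minimum $0$. It is \emph{integer} if all its values are integers, and its \emph{height} is its maximum. It \emph{induces} the total preorder in which $\omega\preceq\omega'$ if and only if $\kappa(\omega)\le\kappa(\omega')$.

\section{Conditionalization in the Darwiche-Pearl Framework}

By the representation theorem of \citet{DP97}, AGM revision \citep{AGM85} with their four iteration postulates has the following semantic form, which we take as a definition.

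\begin{definition}\label{def:dp}
A \emph{DP operator} consists of a set $\mathcal E$ of epistemic states, a total preorder $\preceq_\Psi$ on $\Omega$ for each $\Psi\in\mathcal E$, and a function $\star:\mathcal E\times\Inp\to\mathcal E$. Writing $\Mod{\Psi}=\min(\Omega,\preceq_\Psi)$ for the models of the beliefs in $\Psi$, we require for all $\Psi$ and $A$:
\begin{description}
\item[\normalfont(AGM)] $\Mod{\Psi\star A}=\min(A,\preceq_\Psi)$.
\item[\normalfont(CR1, CR2)] $\preceq_\Psi$ and $\preceq_{\Psi\star A}$ agree on $A$, and they agree on $\Omega\setminus A$.
\item[\normalfont(CR3, CR4)] For $\omega\in A$ and $\omega'\notin A$, $\omega\prec_\Psi\omega'$ implies $\omega\prec_{\Psi\star A}\omega'$, and $\omega\preceq_\Psi\omega'$ implies $\omega\preceq_{\Psi\star A}\omega'$.
\end{description}
\end{definition}

The operator is \emph{admissible} \citep{BM06} if, for $\omega\in A$ and $\omega'\notin A$, already $\omega\preceq_\Psi\omega'$ implies $\omega\prec_{\Psi\star A}\omega'$. It is \emph{finite} if $\mathcal E$ is finite, and is then given as a table. For $w\in\Inp^*$, the state reached from $\Psi$ by the inputs in $w$ is $\Psi\star w$.

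Two states, possibly of different operators, are \emph{equivalent} if they lead to the same beliefs after every $w\in\Inp^*$. They then also lead to the same preorders, because $\omega\preceq_\Phi\omega'$ holds exactly if $\omega\in\Mod{\Phi\star\{\omega,\omega'\}}$.

\begin{definition}
A ranking function $\kappa'$ is an \emph{$A$-shift} of $\kappa$ if $\kappa'-\kappa$ is constant on $A$ and constant on $\Omega\setminus A$. A \emph{conditionalization operator} is a DP operator $\circ$ whose states are the integer ranking functions, with their induced preorders, such that $\kappa\circ A$ is always an $A$-shift of $\kappa$.
\end{definition}

Being an $A$-shift is what (Q1) and (Q2) of \citet{SB22} demand, and (Q3) and (Q4) are (CR3) and (CR4) for the induced preorders. For $A\ne\Omega$, the function $\kappa\circ A$ is Spohn's conditionalization of $\kappa$ by $A$, whose strength is the least new rank outside $A$. The only $\Omega$-shift of $\kappa$ is $\kappa$.

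In a conditionalization operator, the strength depends on $\kappa$ and $A$ alone. The next notion lets it depend on the history.

\begin{definition}
A \emph{representation} of a state $\Psi$ is a family $(\kappa_w)_{w\in\Inp^*}$ of ranking functions such that, for all $w$ and $A$, the function $\kappa_w$ induces $\preceq_{\Psi\star w}$ and $\kappa_{wA}$ is an $A$-shift of $\kappa_w$.
\end{definition}

This gives three senses in which $\Psi$ may behave like a conditionalizing agent, each implying the next:
\begin{description}
\item[\normalfont(Rep1)] $\Psi$ is equivalent to a state of some conditionalization operator.
\item[\normalfont(Rep2)] $\Psi$ has a representation with integer ranks.
\item[\normalfont(Rep3)] $\Psi$ has a representation with real ranks.
\end{description}

\begin{example}
Natural revision \citep{Bou96} moves $\min(A,\preceq)$ to the bottom and keeps the order of the other worlds. On four worlds, no linear order satisfies (Rep2) under this operator. Indeed, whenever the order is $a\prec b\prec c\prec d$, the input $\{c,d\}$ would give $c\prec a\prec b\prec d$. So the lowest gap $\kappa(b)-\kappa(a)$ must be smaller than the highest gap $\kappa(d)-\kappa(c)$. Now revise repeatedly by the singleton of the top world. Two such revisions turn the lowest gap into the highest one. Hence the lowest gap decreases every two steps, which is impossible in positive integers.
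\end{example}

We use lexicographic revision \citep{Nay94} as a default. It puts all of $A$ below all of $\Omega\setminus A$, keeps the order within both sets, and is admissible. For $A\neq\Omega$, let $\lex(\kappa,A)$ be the $A$-shift of $\kappa$ in which the least rank outside $A$ exceeds the greatest rank in $A$ by exactly $1$. Let $\lex(\kappa,\Omega)=\kappa$.

An \emph{invariant} of a DP operator assigns to each state $\Phi$ a set $R_\Phi$ of ranking functions inducing $\preceq_\Phi$, such that every $\kappa\in R_\Phi$ has an $A$-shift in $R_{\Phi\star A}$, for every input $A$.

\begin{proposition}\label{prop:invariant}
If an invariant has $R_\Psi\ne\emptyset$, then $\Psi$ satisfies \textup{(Rep3)}. If, in addition, the sets $R_\Phi$ are pairwise disjoint and contain only integer ranking functions, then $\Psi$ satisfies \textup{(Rep1)}.
\end{proposition}
\begin{proof}
For the first claim, choose $\kappa_w\in R_{\Psi\star w}$ by induction on the length of $w$. For the second, let $\kappa\circ A$ be a fixed $A$-shift of $\kappa$ in $R_{\Phi\star A}$ if $\kappa\in R_\Phi$, and let it be $\lex(\kappa,A)$ if $\kappa$ lies in no $R_\Phi$. The conditions of Definition~\ref{def:dp} concern single steps, and they hold for $\star$ and for lexicographic revision. So $\circ$ is a conditionalization operator. Every $\kappa\in R_\Psi$ satisfies $\kappa\circ w\in R_{\Psi\star w}$ for all $w$, and is therefore equivalent to $\Psi$.
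\end{proof}

\section{Decidability for Two Variables}

The conditions on a representation are linear equations and strict linear inequalities. With four worlds, only two independent rank differences survive a revision by an input other than $\Omega$. Convex cones in the plane have finite descriptions, and this yields an algorithm.

\begin{theorem}\label{thm:two}
Let $|\Sigma|\le2$. It is decidable whether a given state of a finite DP operator satisfies \textup{(Rep3)}. If it does, it has a computable representation with real algebraic ranks.
\end{theorem}
\begin{proof}
Let $\Psi$ be the given state, and discard the states not reachable from it. Identify ranking functions with the elements of the vector space $V=\R^\Omega/\R\mathbf 1_\Omega$. For an input $A\ne\Omega$, let $\pi_A$ be the projection of $V$ onto $V_A=V/\R\mathbf 1_A$. This space has dimension $|\Omega|-2\le2$, and $\kappa'$ is an $A$-shift of $\kappa$ if and only if $\pi_A\kappa'=\pi_A\kappa$.

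Call a subset of $V_A$ \emph{simple} if it is a union of seven sets of the form $\{sp+tq\mid s,t>0\}$ with $p,q\in V_A$, repetitions being allowed. Every non-empty subset closed under addition and under multiplication by positive scalars is simple. Indeed, the whole plane is a union of three open sectors, three rays and the origin. Any other such set is a union of some of the following: an open sector or open half-plane, two rays, and the origin. An open half-plane consists of two sectors and a ray.

Let $\mathrm{Taut}(\Phi)$ be the finite set $\{\Phi,\ \Phi\star\Omega,\ \Phi\star\Omega\star\Omega,\dots\}$. All its states have the same preorder, by (CR1). Consider the following statement. There are simple sets $D_{\Phi,A}\subseteq V_A$, for all states $\Phi$ and inputs $A\ne\Omega$, such that the sets
\[
R_\Phi=\{\kappa\mid \kappa\text{ induces }{\preceq_\Phi},\text{ and }\pi_A\kappa\in D_{\Phi',A}\text{ for all }\Phi'\in\mathrm{Taut}(\Phi)\text{ and }A\ne\Omega\}
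\]
satisfy $R_\Psi\ne\emptyset$ and $D_{\Phi,A}\subseteq\pi_A(R_{\Phi\star A})$ for all $\Phi$ and $A\ne\Omega$.

If the statement holds, then $(R_\Phi)$ is an invariant: inputs $A\ne\Omega$ are handled by the last inclusion, and $R_\Phi\subseteq R_{\Phi\star\Omega}$ by definition. So $\Psi$ satisfies (Rep3).

Conversely, suppose that $\Psi$ satisfies (Rep3). Let $W_\Phi$ be the set of initial functions $\kappa_\varepsilon$ of representations of $\Phi$. It is non-empty because $\Phi$ is reachable. Sums and positive multiples of representations are representations, so $D_{\Phi,A}=\pi_A(W_{\Phi\star A})$ is simple. From $W_\Phi\subseteq W_{\Phi\star\Omega}$ and $\pi_A(W_\Phi)\subseteq D_{\Phi,A}$ we get $W_\Phi\subseteq R_\Phi$, and the statement follows.

The statement is a first-order sentence about the ordered field $\R$, computable from the table. Such sentences are decidable and have the same truth value over the real algebraic numbers \citep{Tar51}. If the sentence is true, we thus obtain an invariant consisting of algebraic ranking functions, with decidable sets $R_\Phi$ and with $R_\Psi\neq\emptyset$. The functions $\kappa_w$ can then be found successively by exhaustive search.
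\end{proof}

\section{\texorpdfstring{$\Sigma^1_1$}{Sigma-1-1}-Completeness for Three Variables}

We now construct finite operators whose representations must contain an infinite computation. Convexity is the obstacle. The table cannot branch on the value of a rank, and any two representations can be mixed. We therefore encode a number $n$ by a positive multiple of $(1,n,n^2)$, and make these vectors span extreme rays of a cone that the table can enforce. However such a vector is split within the cone, each non-zero part still encodes $n$. Parabolas are used in a similar way, to prevent convex combinations from imitating machine configurations, in the work of \citet{Mon19,Mon26} on polyhedral program invariants.

\subsection{Recurrent Computations}

A set of numbers is $\Sigma^1_1$ if it is defined by an existential quantifier over functions $\N\to\N$ followed by an arithmetical formula. A function is \emph{hyperarithmetical} if its graph and the complement of its graph are both $\Sigma^1_1$. A \emph{tree} is a prefix-closed set of finite sequences of natural numbers. We need the following classical facts \citep[Chapter~16]{Rog67}.
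\begin{description}
\item[\normalfont(F1)] For each $\Sigma^1_1$ set $X$ there is a uniformly computable sequence of trees $T_e$ such that $e\in X$ if and only if $T_e$ has an infinite branch.
\item[\normalfont(F2)] Some computable tree has an infinite branch, but no hyperarithmetical one.
\item[\normalfont(F3)] A function that is arithmetical in a hyperarithmetical function is hyperarithmetical.
\end{description}
A countable family of reals is coded by a function that supplies rational approximations of any required precision. Comparisons between rational linear combinations of its members are arithmetical in the code.

\begin{definition}
An \emph{affine machine} has a finite set $Z$ of states, a set $F\subseteq Z$ and an initial state in $F$. Each $z\in Z$ has two \emph{rules} $(f_{z,r},z^r)$, for $r\in\{0,1\}$. Here $z^r\in Z$, and $f_{z,r}$ is a map $n\mapsto\rho n+\tau$ with rational coefficients satisfying $\rho\ge0$ and $\rho+\tau>0$.

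A \emph{configuration} is a pair $(z,n)$ with an integer $n\ge1$. Rule $r$ applies to it if $f_{z,r}(n)$ is an integer, and then leads to $(z^r,f_{z,r}(n))$. A \emph{recurrent run} is an infinite sequence of rule applications that starts in the initial state with $n=1$ and visits $F$ infinitely often.
\end{definition}

The following is a version of the standard link between recurrence and infinite branches \citep{Har86}.

\begin{lemma}\label{lem:machine}
From a decision procedure for a tree $T$ one can compute an affine machine that has a recurrent run if and only if $T$ has an infinite branch. Every recurrent run computes an infinite branch of $T$.
\end{lemma}
\begin{proof}
Counter programs compute all computable functions \citep{Min67}. Take a nondeterministic counter program that stores a finite sequence, initially empty, and repeats the following. It passes through a distinguished instruction, guesses a number by a loop of increments, and appends that number to the sequence. It then blocks unless the sequence is in $T$. A run that passes the distinguished instruction infinitely often lists an infinite branch, and every infinite branch arises in this way.

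Encode the counters $c_i$ by $n=\prod_i p_i^{c_i}$ with distinct primes $p_i$. For the counter belonging to the prime $p$, an increment is the rule $n\mapsto pn$. A decrement is $n\mapsto n/p$, which applies exactly if the counter is positive. To verify that the counter is zero, choose $j\in\{1,\dots,p-1\}$ and apply $n\mapsto(n+j)/p$ followed by $n\mapsto pn-j$. Finite choices are made by finite binary trees of identity rules, and missing rules are filled with the inapplicable map $n\mapsto1/2$. Let $F$ consist of the distinguished instruction.
\end{proof}

\subsection{Gap Programs}

Our intermediate formalism has seven registers $g_1,\dots,g_7$. They will be the gaps between the ranks of eight linearly ordered worlds.

\begin{definition}
A \emph{gap program} is a finite directed graph with a start node. Each edge has a label $\free_i$ with $1\le i\le7$ or $\share_i$ with $1\le i\le6$, and edges leaving the same node have different labels. Each node carries at most one \emph{assertion} $g_k=ag_i+bg_j$, with distinct indices $i,j,k$ and integers $a\ge1$ and $b\ge0$.

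The label $\free_i$ allows any change of $g_i$ alone. The label $\share_i$ allows any change of $g_i$ and $g_{i+1}$ alone that preserves their sum. An \emph{execution} assigns a vector in $\R_{>0}^7$ to every finite path from the start node. This vector must satisfy the assertion at the end of the path, and extending the path by an edge must change the vector only as the label allows. The execution is \emph{separated} if all vectors are integer and paths with equal vectors end in the same node.
\end{definition}

Note that an execution has to continue along \emph{all} edges that leave a node.

\begin{proposition}\label{prop:compile}
Let $|\Sigma|\ge3$. From a gap program one can compute a finite admissible DP operator over $\Sigma$ and a state $\Psi$ such that:
\begin{enumerate}
\item[\textup{(a)}] from every representation of $\Psi$ one can compute an execution;
\item[\textup{(b)}] if there is a separated execution, then $\Psi$ satisfies \textup{(Rep1)}.
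\end{enumerate}
\end{proposition}
\begin{proof}
Enumerate the worlds as $\omega_0,\omega_1,\dots$. Each node of the program becomes a state with the linear order $\omega_0\prec\omega_1\prec\cdots$, and $\Psi$ is the start node. The \emph{gaps} of a ranking function inducing this order are $g_i=\kappa(\omega_i)-\kappa(\omega_{i-1})$.

An edge labelled $\free_i$ becomes a transition with input $A=\{\omega_0,\dots,\omega_{i-1}\}$. An edge labelled $\share_i$ becomes a transition with input $A=\Omega\setminus\{\omega_i\}$. Different labels give different inputs. In both cases, the $A$-shifts that keep the linear order change the gaps exactly as the label allows.

\smallskip\noindent\emph{Tests.}
To each node with an assertion $g_k=ag_i+bg_j$ we attach a chain of new states, called its \emph{test}. We describe the chain by a sequence of moves, applied to a ranking function that induces the linear order and satisfies the assertion. There are two kinds of moves. To \emph{lower} a world $v$, use the input $\{v\}$, give $v$ the rank $0$, and add a positive constant to all other ranks. To \emph{raise} a set $S$, use the input $\Omega\setminus S$ and add a positive constant to the ranks in $S$.

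Let $U$ be the set of endpoints of the gaps $i$, $j$ and $k$. Let $d\le2$ be the number of worlds that are endpoints of two of them. Then $|U|=6-d$, so at least $d+2$ worlds lie outside $U$. The moves come in four stages.
\begin{enumerate}
\item Lower the worlds outside $U$ one by one, in a fixed order that does not begin with $\omega_0$. The last of them stays alone at the bottom for the rest of the test. Among the others, fix a \emph{marker} and $d$ \emph{copies}.
\item Raise the copies one by one, one to the level of each shared endpoint. We can now fix three disjoint pairs of worlds $I$, $J$ and $K$ whose rank differences are $g_i$, $g_j$ and $g_k$.
\item Raise $K$ strictly above all other worlds.
\item Raise the marker to the level of the lower world of $K$. Then repeat $a$ times: raise $I$ until its lower world is level with the marker, and raise the marker to the level of the upper world of $I$. Finally, do the same $b$ times with $J$.
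\end{enumerate}
The successive preorders depend neither on the initial ranking function nor on the amounts chosen in Stages~1 and~3. This is clear for the first three stages. In Stage~4, the worlds that have been raised in that stage lie above the lower world of $K$ by amounts from the increasing list
\begin{equation}\label{eq:offsets}
0,\ g_i,\ \dots,\ ag_i,\ ag_i+g_j,\ \dots,\ ag_i+bg_j=g_k,
\end{equation}
at positions determined by the number of moves made. All remaining worlds outside $K$ stay below $K$ in their previous order.

For each move we introduce one state, carrying the resulting preorder, and reach it from the preceding state by the input of that move. The first input of the test does not contain $\omega_0$, so it differs from the inputs used for edges.

\smallskip\noindent\emph{Completing the operator.}
Add a state $\mathrm{Lex}_{\preceq}$ for every total preorder $\preceq$. The input $\Omega$ leaves every state unchanged. Every transition still unspecified leads to the state $\mathrm{Lex}_{\preceq}$ whose preorder is given by lexicographic revision.

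The result is an admissible DP operator. An edge transition keeps a linear order, and its input contains the least world. A move of a test shifts the complement of its input upwards, relative to the input, by a positive amount, and afterwards the unique least world belongs to the input. All other transitions are lexicographic revisions.

\smallskip\noindent\emph{Proof of (a).}
Given a representation, assign to a path the first seven gaps of $\kappa_w$, where $w$ is the input sequence of the path. The labels are respected, and it remains to verify the assertions. Extend $w$ by the inputs of the test at the last node. A rank difference is preserved by every input that does not separate the two worlds concerned.

No input of Stage~1 separates two worlds of $U$. No input of Stage~2 separates two worlds among $U$ and the copies raised earlier. The prescribed ties therefore give $I$, $J$ and $K$ the differences $g_i$, $g_j$ and $g_k$, and no later input separates one of these pairs. In Stage~4, an input that raises $I$ or $J$ does not separate the marker from $K$, and an input that raises the marker does not separate $I$ or $J$ from $K$. By the prescribed ties, the marker starts level with the lower world of $K$. It advances relative to $K$ by $g_i$ in each of the first $a$ repetitions and by $g_j$ in each of the next $b$. In the last preorder it is tied with the upper world of $K$. Hence $g_k=ag_i+bg_j$.

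\smallskip\noindent\emph{Proof of (b).}
We construct an invariant with pairwise disjoint sets. Divide the states of the tests into \emph{segments}, starting a new segment with each move of Stage~1 and with the move of Stage~3. Number the segments of all tests by $1,\dots,H-1$.

For a node $\ell$, take the vectors of the paths ending in $\ell$ and multiply them by $2H$. Let $R_\ell$ consist of the ranking functions with these first seven gaps and with all further gaps equal to $2H$. For the states of the test at $\ell$, take the functions obtained from $R_\ell$ by performing the moves. In the move that starts segment $s$, choose an even amount that makes the height congruent to $2s$ modulo $2H$. The other moves do not change the height, and all ranks remain even. For the state $\mathrm{Lex}_\preceq$, take all integer ranking functions that induce $\preceq$ and have an odd value. This is an invariant: for $A\ne\Omega$ and integer $\kappa$, the function $\lex(\kappa,A)$ takes two consecutive values, one of which is odd.

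It remains to recover the state from a function $\kappa$ of the invariant. If $\kappa$ has an odd value, the state is $\mathrm{Lex}_\preceq$ for the induced preorder. Otherwise, consider the height modulo $2H$. If it is $0$, the state is a node, which is determined because the execution is separated. If it is $2s$, the state lies in segment $s$. Only two kinds of segments can have several states. In one that contains Stage~2, the number of ties tells how many moves have been made. In one that contains Stage~4, we read $g_i$ and $g_j$ from the pairs $I$ and $J$. Either the marker is below $K$, and we are in the first state, or its position in~\eqref{eq:offsets} gives the number of completed repetitions. If a further repetition is due, its first move has been made exactly if the lower world of the relevant pair is level with the marker.

So the sets are disjoint, and Proposition~\ref{prop:invariant} gives (Rep1).
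\end{proof}

\subsection{Simulating an Affine Machine}

We write gap programs as sequences of commands. The command $g_k:=*$ is an edge $\free_k$ into a new node without an assertion. If the new node has a suitable assertion, the same edge performs one of the \emph{basic assignments}
\[
g_k:=ag_i,\qquad g_k:=g_i/a,\qquad g_k:=g_i+bg_j,\qquad g_k:=g_i-bg_j\qquad(i,j,k\text{ distinct}).
\]
For instance, the last one uses the assertion $g_i=g_k+bg_j$.

We call $g_1,g_2,g_4,g_6$ the \emph{data registers}, and use $g_3$ and $g_5$ as scratch space. A data register can be assigned the value of any rational linear form in the data registers that has a positive coefficient. To do so, multiply the form by a common denominator of its coefficients. Accumulate its terms alternately in $g_3$ and $g_5$, starting in $g_3$ and taking the positive terms first. Then divide by the denominator into the target register. This can be executed exactly if the value of the form is positive. If the data and that value are integers, then so are all intermediate values.

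A \emph{jump} is an edge $\free_3$ to a node without an assertion. A \emph{fork} consists of two edges $\free_3$ and $\free_5$ from one node to two new nodes without assertions. Neither affects the data.

The data registers store a positive number $y$ and a vector $x=(x_0,x_1,x_2)$ as in Figure~\ref{fig:registers}. Since $y$ acts as an offset, the entries of $x$ may be zero or negative. Put $m(t)=(1,t,t^2)$. For $f(t)=\rho t+\tau$, put
\[
B_f\,x=(x_0,\ \rho x_1+\tau x_0,\ \rho^2x_2+2\rho\tau x_1+\tau^2x_0),
\]
so that $B_f\,m(t)=m(f(t))$.

\begin{figure}[t]
\centering\small
\begin{tabular}{ccccccc}
\toprule
$g_1$&$g_2$&$g_3$&$g_4$&$g_5$&$g_6$&$g_7$\\
\midrule
$y$&$y+x_0$&scratch&$y+x_1$&scratch&$y+x_2$&unused\\[2pt]
$y$&$\lambda(y+x^{(0)}_0)$&$y+x^{(1)}_0$&$\lambda(y+x^{(0)}_1)$&$y+x^{(1)}_1$&$\lambda(y+x^{(0)}_2)$&$y+x^{(1)}_2$\\
\bottomrule
\end{tabular}
\caption{The registers between commands (first row) and at the branching node of $\SPLIT(\lambda)$ (second row).}\label{fig:registers}
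\end{figure}

The simulation is built from five commands.
\begin{description}
\item[\REFILL.] Execute $g_3:=*$. Then, for each data register $g_k$, execute $g_5:=g_k+g_3$ and $g_k:=g_5$. This increases $y$ by an arbitrary positive amount and keeps $x$.

\item[\PAY.] Execute $g_4:=g_4-g_2+g_1$, then $g_6:=g_6-g_2+g_1$, then $g_1:=2g_1-g_2$, and then $g_2:=(g_1+g_2)/2$. This replaces $y$ by $y-x_0$ and keeps $x$.

\item[$\MAP(f,c)$.] Replace $x$ by $cB_f\,x$ and keep $y$. Since $B_f$ is triangular, this is done by assigning linear forms to $g_6$, $g_4$ and $g_2$, in this order. The coefficients of each form sum to $1$.

\item[$\SPLIT(\lambda)$.] For $i=2,4,6$ in this order, execute $g_{i+1}:=\lambda g_i$ followed by an edge $\share_i$. Two branches leave the resulting node.
\begin{itemize}
\item Branch $0$ divides each of $g_2,g_4,g_6$ by $\lambda$, using the scratch space.
\item Branch $1$ executes the basic assignments $g_6:=\lambda^2g_7$, $g_2:=g_3$ and $g_4:=g_5$. It then divides $g_6$ by $\lambda^2$, using the scratch space.
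\end{itemize}
The branches begin with the distinct labels $\free_3$ and $\free_6$. Define $x^{(0)}$ and $x^{(1)}$ from the registers at the branching node by the second row of Figure~\ref{fig:registers}. Branch $r$ ends with $y$ unchanged and with $x^{(r)}$ in place of $x$. Apart from positivity of the registers, the only constraint on the two vectors is
\begin{equation}\label{eq:split}
\lambda x^{(0)}+x^{(1)}=(\lambda+1)\,x.
\end{equation}

\item[\CHECK.] Fork. One branch continues with the next command. The other, the \emph{side branch}, repeats the following forever: execute \REFILL; fork off an inner loop that repeats $g_1:=g_1+g_6-g_4$ forever; execute $\MAP(t\mapsto t-1,\,1)$.
\end{description}

Call $x$ \emph{valid} if $\theta_k(x)\ge0$ for all $k\in\N$, where
\[
\theta_k(x)=x_2-(2k+1)x_1+k(k+1)x_0 .
\]
Since $\theta_k(m(t))=(t-k)(t-k-1)$, a vector $u\,m(t)$ with $u,t>0$ is valid exactly if $t$ is an integer. The zero vector is valid as well.

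\begin{lemma}\label{lem:check}
In every execution, $x$ is valid whenever \CHECK{} is reached. Conversely, if the registers hold positive integers and $x$ is valid, then the entire side branch can be executed with positive integers.
\end{lemma}
\begin{proof}
After $k$ passes through the outer loop, the original vector $x$ has become $B_{t\mapsto t-k}\,x$. Therefore $g_6-g_4=\theta_k(x)$. The inner loop adds this number to $g_1$ again and again, and $g_1$ stays positive exactly if $\theta_k(x)\ge0$. For the converse, let each \REFILL{} make $y$ an integer larger than the absolute values of the entries of the next vector.
\end{proof}

Let $M$ be an affine machine. Choose distinct primes $\lambda_z$ for $z\in Z$, and let $\Lambda$ be their product. Algorithm~\ref{alg:program} defines a gap program $G_M$. The number $y$ serves as a countdown that may be refilled only in $F$, a device familiar from the treatment of fairness by \citet{AO83}.

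\begin{algorithm}[t]
\DontPrintSemicolon\LinesNumbered
\textbf{start:} $g_2:=2g_1$;\ \ $g_4:=g_2$;\ \ $g_6:=g_2$\tcp*{$x=y\,m(1)$}
\quad jump to the block of the initial state\;
\textbf{block of $z$}, for each $z\in Z$\textbf{:}\;
\quad\REFILL{} (present only if $z\in F$)\;
\quad\PAY\;
\quad$\SPLIT(\lambda_z)$, followed in branch $r\in\{0,1\}$ by:\;
\qquad\CHECK\tcp*{the part is a multiple of $m(n)$}
\qquad$\MAP(f_{z,r},\Lambda)$\;
\qquad\CHECK\tcp*{the rule applies, or $x=0$}
\qquad jump to the block of $z^r$\;
\caption{The gap program $G_M$}\label{alg:program}
\end{algorithm}

To obtain separated executions, we pad this program. In each \SPLIT, call the three consecutive edges $g_7:=\lambda g_6$, $\share_6$ and $g_6:=\lambda^2g_7$ \emph{special}. Their targets and the start node are the \emph{special nodes}. All other edges are \emph{ordinary}. No ordinary edge changes $g_7$, enters a special node, or leads from a node to itself. The program $G_M^+$ results from replacing each ordinary edge, with label $\sigma$ say, by a path labelled $\sigma,\free_7,\sigma$ through two new nodes without assertions.

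\begin{lemma}\label{lem:sound}
For every execution of $G_M^+$ there is a recurrent run of $M$ that is arithmetical in the execution.
\end{lemma}
\begin{proof}
A path $\sigma,\free_7,\sigma$ changes $g_1,\dots,g_6$ only as $\sigma$ allows. The value of $g_7$ is used only along three consecutive special edges, the first of which sets it. So the stated effects of the commands, and the first part of Lemma~\ref{lem:check}, also hold in $G_M^+$.

Suppose that a path reaches the block of $z$ with $x=u\,m(n)$, where $u>0$ and $n\ge1$ is an integer. This holds at the first block, with $n=1$. Consider the vectors $x^{(0)}$ and $x^{(1)}$ produced by the \SPLIT{} of this block. Both are valid, because both branches continue with \CHECK. The forms $\theta_{n-1}$ and $\theta_n$ vanish on $m(n)$. By~\eqref{eq:split} and validity, they vanish on $x^{(0)}$ and on $x^{(1)}$. These two forms are linearly independent, so their common kernel is the line spanned by $m(n)$. Hence
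\[
x^{(r)}=u^{(r)}m(n)\qquad\text{with}\qquad\lambda_zu^{(0)}+u^{(1)}=(\lambda_z+1)\,u .
\]
At least one $r$ satisfies $u^{(r)}\ge u$. Follow the branch with the least such $r$. After \MAP, the vector is $\Lambda u^{(r)}m(n')$ with $n'=f_{z,r}(n)>0$. It is valid by the second \CHECK, so $n'$ is an integer. Thus rule $r$ applies to $(z,n)$, and we reach the block of $z^r$ with $x=u'm(n')$ for some $u'\ge u$.

Repeating this step gives an infinite run of $M$. It is arithmetical in the execution, since each rule is selected by one comparison of reals. Along the selected path, every \PAY{} decreases $y$ by at least the initial value of $u$, and $y$ increases only in the blocks of states in $F$. As $y$ remains positive, the run visits $F$ infinitely often.
\end{proof}

\begin{lemma}\label{lem:complete}
If $M$ has a recurrent run, then $G_M^+$ has a separated execution.
\end{lemma}
\begin{proof}
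Let the run apply rule $r_t$ to the configuration $(z_t,n_t)$, for $t\in\N$.

\smallskip\noindent\emph{An integer execution of $G_M$.}
Start with all registers equal to $\Lambda$. The path that follows the run will enter its $t$-th block with $x=u_t\,m(n_t)$, where $u_0=\Lambda$. In the \SPLIT{} of that block, choose $x^{(1-r_t)}=0$. By~\eqref{eq:split}, we then have $x^{(r_t)}=c_tx$, where $c_t$ is $(\lambda_{z_t}+1)/\lambda_{z_t}$ or $\lambda_{z_t}+1$. Consequently $u_{t+1}=\Lambda c_tu_t$. By induction, every $u_t$ is divisible by $\Lambda$ and every $c_tu_t$ is an integer.

A path that takes the other branch of a \SPLIT{} carries $x=0$. On it we split $0$ into $0$ and $0$ from then on, and let the \REFILL{} at the head of a block add $1$. All vectors that arrive at a \CHECK{} are integer and valid, so Lemma~\ref{lem:check} provides the side branches.

Outside the side branches, all entries of $x$ are non-negative integers, so it suffices to keep $y$ a positive integer. The numbers $u_t$ do not depend on the amounts refilled. The run starts in $F$, and only finitely many blocks lie between two visits to $F$. At each visit we can therefore make $y$ so large that it stays positive until the next one. By making it larger still, we ensure that at the branching node of each intervening $\SPLIT(\lambda_z)$ the ratio
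\[
\frac{g_6}{g_7}=\lambda_z\,\frac{y+x^{(0)}_2}{y+x^{(1)}_2}
\]
differs from $\lambda_z$ by less than $1/2$. On paths with $x=0$, this ratio equals $\lambda_z$.

In this execution, the ratio $g_6/g_7$ distinguishes all special nodes. It is $1$ at the start node. At the three special nodes in the block of $z$ it is, respectively, equal to $1/\lambda_z$, within $1/2$ of the prime $\lambda_z$, and equal to $\lambda_z^2$.

\smallskip\noindent\emph{A separated execution of $G_M^+$.}
Number the ordinary edges by $1,\dots,N-1$. Consider a path of $G_M$ with vector $g$. To the corresponding path of $G_M^+$ assign $Ng$ if it ends in a special node. Otherwise assign $(Ng_1,\dots,Ng_6,e)$, where $e$ is the number of the last edge of the original path. All assertions hold, since they are homogeneous and $g_7$ matters only at special nodes. The labels of the special edges are respected.

Let the ordinary edge with number $e$ have the label $\free_i$ or $\share_i$. On the first of its three new edges, set register $i$ to $e$. For $\share_i$, add the amount removed to register $i+1$; this amount is positive because $e<N$. On the second edge, set register $7$ to $e$. The third edge then allows us to pass to the vector already assigned to its target.

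Each vector determines its node. Suppose first that one of the first six entries is not divisible by $N$. The first such entry is the number $e$ of an ordinary edge, and we are at one of its two new nodes. At the second of them, the seventh entry is $e$. At the first, it is a multiple of $N$ or the number of the preceding edge, and so differs from $e$. Suppose now that the first six entries are divisible by $N$. If the seventh is less than $N$, we are at the target of the edge with that number. Otherwise we are at a special node, which is identified by the ratio of the last two entries.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Fix a signature $\Sigma$ with $|\Sigma|\ge3$. For each of \textup{(Rep1)}, \textup{(Rep2)} and \textup{(Rep3)}, it is $\Sigma^1_1$-complete under many-one reductions to decide whether a given state of a finite DP operator over $\Sigma$ has that property. This remains true when the operator is required to be admissible.
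\end{theorem}
\begin{proof}
Each property asserts the existence of an object that is coded by a function $\N\to\N$ and satisfies arithmetical conditions. The object is a conditionalization operator with a state, or a representation. So all three problems are in $\Sigma^1_1$.

For hardness, let $T$ be a computable tree. Let $M$ be the machine of Lemma~\ref{lem:machine}, and let $\Psi_T$ be the state that Proposition~\ref{prop:compile} produces from $G_M^+$. This construction is effective, and the operator is finite and admissible.

If $T$ has an infinite branch, then $M$ has a recurrent run. By Lemma~\ref{lem:complete} and Proposition~\ref{prop:compile}(b), the state $\Psi_T$ satisfies (Rep1), and hence (Rep2) and (Rep3). Conversely, let a representation of $\Psi_T$ with real ranks be given. By Proposition~\ref{prop:compile}(a) and Lemmas~\ref{lem:sound} and~\ref{lem:machine}, the tree $T$ has an infinite branch that is arithmetical in this representation. So each of the three properties holds for $\Psi_T$ exactly if $T$ has an infinite branch. Hardness follows from (F1).
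\end{proof}

The proof also tells us how complicated the ranks of a finite agent may have to be.

\begin{corollary}\label{cor:ranks}
For $|\Sigma|\ge3$ there is a state $\Psi$ of a finite admissible DP operator such that:
\begin{enumerate}
\item[\textup{(a)}] $\Psi$ is equivalent to a state of a conditionalization operator.
\item[\textup{(b)}] No representation of $\Psi$, with integer or real ranks, is hyperarithmetical. In particular, no operator as in \textup{(a)} is computable.
\item[\textup{(c)}] No integer representation of $\Psi$ admits a hyperarithmetical function $h$ such that every $\kappa_w$ has height at most $h(|w|)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\Psi=\Psi_T$ for a tree $T$ as in (F2). Then (a) holds. Every representation yields an infinite branch of $T$ that is arithmetical in it, so (b) follows from (F3).

Suppose that $h$ is a bound as in (c). Consider the finite families $(\kappa_w)_{|w|\le t}$ of integer ranking functions that obey this bound and satisfy the conditions of a representation up to length $t$. Ordered by extension, they form an infinite, finitely branching tree that is computable from $h$. Its leftmost infinite branch is a representation that is arithmetical in $h$. By (F3), this contradicts (b).
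\end{proof}

Call a system of postulates \emph{arithmetical} if its postulates are coded by an arithmetical set of numbers, and if it is an arithmetical relation that a given postulate holds for a given state of a finite operator. Every computably enumerable set of first- or second-order sentences about states, inputs and worlds is such a system, because these sentences can be evaluated in finite structures. The system stays arithmetical if its sentences also use arithmetic and quantify over natural numbers and finite input sequences, as Archimedean axioms do.

\begin{corollary}\label{cor:postulates}
For $|\Sigma|\ge3$, none of \textup{(Rep1)}, \textup{(Rep2)} and \textup{(Rep3)} is characterized by an arithmetical system of postulates, even among the states of finite admissible DP operators over $\Sigma$.
\end{corollary}
\begin{proof}
The pairs of a finite operator and a state that satisfy an arithmetical system form an arithmetical set. No $\Sigma^1_1$-complete set is arithmetical.
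\end{proof}

\section{Conclusion}

We asked which finite Darwiche-Pearl agents can be understood as conditionalizing a ranking function. From three propositional variables on, this question is $\Sigma^1_1$-complete, and no arithmetical system of postulates answers it. Over such signatures, a behaviour that a finite table generates may be reproducible under (Q1)--(Q4) only by uncomputable operators. For real ranks, the step from two to three variables is exactly the step from decidability to $\Sigma^1_1$-completeness.

Two questions remain open. First, we have not determined whether (Rep1) and (Rep2) are decidable for two variables, since the proof of Theorem~\ref{thm:two} needs real ranks. Second, our operators have many states with the same preorder. We do not know the complexity of the three problems when the states are the total preorders themselves and the signature is part of the input.

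\end{document}
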